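# Negative Binomial Process Count Matrices from a Single Scale-Invariant Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Zhou, Madrid Padilla and Scott (2016), which determines the random count matrices generated by the gamma-Poisson, gamma-negative binomial and beta-negative binomial processes. The proof covers the three probability mass functions, the constructions from i.i.d. columns, and the rules for adding a row, with arbitrary row-specific parameters. On a suitable scale, each model counts the atoms of the measure $d\theta/\theta$ with mixed Poisson variables, and the concentration parameter acts as an extra row of zeros. Scale invariance then removes the mixing, so one calculation serves all three models. The only fact used about Poisson processes is their construction from a Poisson number of i.i.d. points.

## 1 Introduction

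### 1.1 Count matrices with a random number of columns

A table of words in documents, or of species at sites, gains columns as it gains rows. A nonparametric prior for such a table starts from infinitely many weighted atoms, draws a column of counts at each, and keeps the nonzero columns. To use the prior, one must integrate out the weights.

Zhou, Madrid Padilla and Scott (2016) did this for three processes. Their answers come in pairs: logarithms and digamma functions, multinomial and Dirichlet-multinomial columns, negative binomial and beta-negative binomial predictions. We obtain both members of each pair at once from the identity

$$
\int_0^\infty \mathbb E\,\mathrm{Pois}(n;\theta g)\,\frac{d\theta}{\theta}
=\int_0^\infty \frac{t^ne^{-t}}{n!}\,\frac{dt}{t}=\frac1n,\qquad n\ge1. \tag{1}
$$

It holds for every positive random variable $g$, by Tonelli's theorem and the substitution $t=\theta g$. The gamma process corresponds to a constant $g$, and the beta process to a gamma distributed $g$.

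### 1.2 Connections with earlier work

The original derivation applies the Palm formula once for each observed atom. Heaukulani and Roy (2016) treat the beta-negative binomial process with a common dispersion parameter, using conjugacy and induction on the rows. General priors and likelihoods are handled by James (2017), using exponential tilting and Palm disintegration, and by Broderick, Wilson and Jordan (2018), using marking and thinning. The shortest route we know is that of James, Lee and Pandey (2023, Propositions 2.1 and 2.2), who recast the results of James as a splitting of the Lévy measure into observed and unobserved parts.

Several of our ingredients are borrowed. The finite sum in Appendix A.3 is the classical proof of Poisson thinning. Ghilotti et al. (2025, Theorem 1) use it for count matrices with finitely many atoms, and treat infinitely many by a different argument. Broderick et al. (2015) put the beta process on the odds scale and relate it to a randomly rescaled gamma process. James (2014, Remark 2.1) notes that powers of the zero-count probability can be absorbed into a Lévy density. For constant $g$, identity (1) underlies the logarithmic series of Fisher, Corbet and Williams (1943). The augmentation in Appendix B is due to Quenouille (1949) and Zhou and Carin (2015), and also appears in the original proof. Our contribution is the reduction of all three models to (1), and the short self-contained proof that results.

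Section 2 states the theorem and compares the proofs. Appendices A and B contain the complete proof.

### 1.3 Notation and preliminaries

**Stochastic processes.** Fix $\gamma_0,c>0$. The weights of a gamma process and of a beta process form Poisson processes with respective intensities

$$
\gamma_0\,\theta^{-1}e^{-c\theta}\,d\theta\quad(\theta>0),\qquad
\gamma_0\,p^{-1}(1-p)^{c-1}\,dp\quad(0<p<1).
$$

This means that the weights above a positive threshold are a $\mathrm{Pois}(m)$ number of i.i.d. draws from the normalized intensity above that threshold, where $m<\infty$ is its mass. The base measure is continuous, so atoms have distinct locations, and the locations play no further role.

**Count matrices.** Given the weights, counts are drawn independently across atoms and across rows $j=1,\dots,J$. The matrix $\mathbf N_J=(n_{jk})$ lists the $K_J$ nonzero columns in uniformly random order. We realize this order by giving every atom an independent uniform label and sorting by label. A dot denotes summation over an index.

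**Distributions.** Write $\psi=\Gamma'/\Gamma$ and $(a)_n=\Gamma(a+n)/\Gamma(a)=\sum_l|s(n,l)|a^l$. For integers $x\ge0$ and $n\ge1$, we use the probability mass functions (PMFs)

$$
\begin{aligned}
\mathrm{NB}(x;r,p)&=\frac{(r)_x}{x!}p^x(1-p)^r, &
\mathrm{BNB}(x;r,n,c)&=\frac{(n)_x(r)_x(c)_n}{x!\,(c+r)_{n+x}},\\
\mathrm{Log}(n;p)&=\frac{p^n}{-n\ln(1-p)}, &
\mathrm{Digam}(n;r,c)&=\frac{(r)_n}{n\,(c+r)_n\,[\psi(c+r)-\psi(c)]}.
\end{aligned}
$$

The last is due to Sibuya (1979). The Dirichlet-multinomial PMF is $\frac{n_\cdot!}{(r_\cdot)_{n_\cdot}}\prod_j\frac{(r_j)_{n_j}}{n_j!}$.

A sum of $l\ge0$ independent $\mathrm{Log}(p)$ variables has law $\mathrm{SumLog}(l,p)$. Mixing it over $l\sim\mathrm{Log}(q/(c+q))$, where $q=-\ln(1-p)$, defines $\mathrm{LogLog}(c,p)$. Mixing $\mathrm{NB}(\theta,p)$ over a gamma variable $\theta$ with shape $l$ and rate $c$ defines $\mathrm{GNB}(l,c,p)$.

## 2 Marginal Distributions of the Three Count Matrices

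The theorem of Zhou, Madrid Padilla and Scott consists of the assertions in Sections 2.1–2.4. To prove them, we compute the expected number $\lambda(\boldsymbol n)$ of columns equal to a given vector $\boldsymbol n$. Each assertion then follows by multiplying, normalizing or dividing values of $\lambda$.

### 2.1 The gamma-Poisson process

In the gamma-Poisson, or negative binomial, process (NBP), an atom of the gamma process with weight $\theta$ has $\mathrm{Pois}(\theta)$ counts. The matrix has PMF

$$
f(\mathbf N_J)=\frac{\gamma_0^{K_J}e^{-\gamma_0[\ln(c+J)-\ln c]}}{K_J!}
\prod_{k=1}^{K_J}\frac{\Gamma(n_{\cdot k})}{(c+J)^{n_{\cdot k}}\prod_j n_{jk}!}. \tag{2}
$$

Equivalently, it has a $\mathrm{Pois}(\gamma_0[\ln(c+J)-\ln c])$ number of i.i.d. columns. Each has a $\mathrm{Log}(J/(c+J))$ total, split among the rows by a uniform multinomial.

### 2.2 The gamma-negative binomial process

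In the gamma-negative binomial process (GNBP), the counts in row $j$ are $\mathrm{NB}(\theta,p_j)$, with $0<p_j<1$. Put $q_j=-\ln(1-p_j)$. Such a count can be generated as $n\sim\mathrm{SumLog}(l,p_j)$ with $l\sim\mathrm{Pois}(q_j\theta)$. The latent counts form a matrix $\mathbf L_J$, and

$$
f(\mathbf N_J,\mathbf L_J)=\frac{\gamma_0^{K_J}e^{-\gamma_0[\ln(c+q_\cdot)-\ln c]}}{K_J!}
\prod_{k=1}^{K_J}\frac{\Gamma(l_{\cdot k})}{(c+q_\cdot)^{l_{\cdot k}}}
\prod_{j}\frac{|s(n_{jk},l_{jk})|\,p_j^{n_{jk}}}{n_{jk}!}. \tag{3}
$$

There is a $\mathrm{Pois}(\gamma_0[\ln(c+q_\cdot)-\ln c])$ number of i.i.d. columns. Each latent column has a $\mathrm{Log}(q_\cdot/(c+q_\cdot))$ total, split multinomially with probabilities $q_j/q_\cdot$, and then $n_{jk}\sim\mathrm{SumLog}(l_{jk},p_j)$ independently.

### 2.3 The beta-negative binomial process

In the beta-negative binomial process (BNBP), an atom of the beta process with weight $p$ has an $\mathrm{NB}(r_j,p)$ count in row $j$, with $r_j>0$. Here

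$$
f(\mathbf N_J)=\frac{\gamma_0^{K_J}e^{-\gamma_0[\psi(c+r_\cdot)-\psi(c)]}}{K_J!}
\prod_{k=1}^{K_J}\frac{\Gamma(n_{\cdot k})}{(c+r_\cdot)_{n_{\cdot k}}}
\prod_{j}\frac{(r_j)_{n_{jk}}}{n_{jk}!}. \tag{4}
$$

There is a $\mathrm{Pois}(\gamma_0[\psi(c+r_\cdot)-\psi(c)])$ number of i.i.d. columns. Each has a $\mathrm{Digam}(r_\cdot,c)$ total, split by a Dirichlet-multinomial with parameters $r_1,\dots,r_J$.

In all three models the columns are exchangeable. So are the rows, provided that any row-specific parameters are equal.

### 2.4 The predictive distribution of a new row

Suppose that row $J+1$ has entries $x_k$ and introduces $K^+$ columns. Then

$$
\Pr(\mathbf N_{J+1}\mid\mathbf N_J)=\binom{K_J+K^+}{K^+}^{-1}\mathrm{Pois}(K^+;\mu)
\prod_{k\text{ old}}Q_k(x_k)\prod_{k\text{ new}}R(x_k), \tag{5}
$$

with $\mu$, $Q_k$ and $R$ as in Table 1. Thus one extends the old columns independently, draws a Poisson number of new columns, and interleaves the two lists uniformly.

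For the GNBP, the conditioning includes $\mathbf L_J$. The joint rule for its two matrices is the rule for $\mathbf L$ times the SumLog probabilities of the new row.

**Table 1.** Prediction rules. Here $p,q,r$ are the parameters of row $J+1$.

| Matrix | $A$ | $\mu/\gamma_0$ | $Q_k$ | $R$ |
|---|---|---|---|---|
| NBP | $c+J$ | $\ln(A+1)-\ln A$ | $\mathrm{NB}(n_{\cdot k},\frac1{A+1})$ | $\mathrm{Log}(\frac1{A+1})$ |
| GNBP, $\mathbf L$ | $c+q_\cdot$ | $\ln(A+q)-\ln A$ | $\mathrm{NB}(l_{\cdot k},\frac q{A+q})$ | $\mathrm{Log}(\frac q{A+q})$ |
| GNBP, $\mathbf N$ | $c+q_\cdot$ | $\ln(A+q)-\ln A$ | $\mathrm{GNB}(l_{\cdot k},A,p)$ | $\mathrm{LogLog}(A,p)$ |
| BNBP | $c+r_\cdot$ | $\psi(A+r)-\psi(A)$ | $\mathrm{BNB}(r,n_{\cdot k},A)$ | $\mathrm{Digam}(r,A)$ |

If the new columns are also numbered uniformly at random, each numbered extension has probability (5) divided by $K^+!$. This is the predictive likelihood of a row vector that the original paper uses for classification.

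### 2.5 Comparison

Table 2 compares our proof with the shortest earlier route, which is to specialize the general splitting result of Section 1.2 to these models.

**Table 2.** What each proof requires.

| Step | Splitting the Lévy measure | This paper |
|---|---|---|
| Removing the atoms | Marking and restriction theorems, or Palm calculus | An exponential series and a monotone limit |
| Law of a column | A gamma integral and a beta integral | Identity (1) |
| Mean number of columns | Frullani's integral and Gauss's formula for $\psi$ | The single line (9) |
| Prediction | Posterior of the random measure, then mixtures for each prior | One ratio, with no posterior |

The general theories apply to many more priors and also describe posteriors. For the theorem at hand, our proof needs none of that theory, and the beta process needs no marginalization of its own.

## 3 Conclusions

The three priors come from one model, in which mixed Poisson counts are attached to a scale-invariant intensity. Passing from the gamma process to the beta process replaces a constant $a$ by a gamma variable of shape $a$. The power $a^n$ becomes its $n$th moment $(a)_n$, and $\ln a$ becomes its mean logarithm $\psi(a)$. These two substitutions account for every difference between the gamma-Poisson and beta-negative binomial formulas.

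## Appendix A. The Common Model: Details

### A.1 One model for both random measures

For $a>0$, define a positive variable $g_a$ and the accompanying notation by either line of the following table.

| Case | $g_a$ | $[a]_n$ | $\phi(a)=\mathbb E\ln g_a$ | $u$ | $v$ |
|---|---|---|---|---|---|
| Gamma process | $a$ | $a^n$ | $\ln a$ | $\theta$ | $e^{-\theta}$ |
| Beta process | $\mathrm{Gamma}(a,1)$ | $(a)_n$ | $\psi(a)$ | $\frac{\theta}{1+\theta}$ | $\frac1{1+\theta}$ |

In both cases

$$
P_a(n\mid\theta):=\mathbb E\,\mathrm{Pois}(n;\theta g_a)=\frac{[a]_n}{n!}\,u^nv^a. \tag{6}
$$

In the second case, (6) is the integral $\int_0^\infty g^{a+n-1}e^{-(1+\theta)g}dg=\Gamma(a+n)(1+\theta)^{-a-n}$. The value $\mathbb E\ln g_a=\psi(a)$ comes from differentiating the integral that defines $\Gamma(a)$.

Given $a_1,\dots,a_J>0$, consider weights with intensity $\rho$ and counts $n_j$, where

$$
\rho(d\theta)=\gamma_0\,v^c\,\frac{d\theta}{\theta},\qquad n_j\mid\theta\sim P_{a_j}(\cdot\mid\theta). \tag{7}
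$$

The first case with $a_j=1$ is the NBP. The second with $a_j=r_j$ is the BNBP, because $p=\theta/(1+\theta)$ gives $u=p$, $v=1-p$ and $d\theta/\theta=dp/[p(1-p)]$.

Since $v^c=P_c(0\mid\theta)$, the parameter $c$ enters as one more row, with count zero. Accordingly, put $A=c+a_\cdot$.

### A.2 Expected numbers of columns

For $\boldsymbol n\neq\mathbf 0$, let $\lambda(\boldsymbol n)=\int\prod_jP_{a_j}(n_j\mid\theta)\,\rho(d\theta)$. By (6), the integrand against $d\theta/\theta$ is $\gamma_0u^{n_\cdot}v^A\prod_j[a_j]_{n_j}/n_j!$. Also $u^{n_\cdot}v^A=n_\cdot!\,P_A(n_\cdot\mid\theta)/[A]_{n_\cdot}$, so (1) gives

$$
\lambda(\boldsymbol n)=\gamma_0\,\frac{\Gamma(n_\cdot)}{[A]_{n_\cdot}}\prod_j\frac{[a_j]_{n_j}}{n_j!}. \tag{8}
$$

A column is nonzero with probability $1-v^{a_\cdot}$, and $v^a=\mathbb Ee^{-\theta g_a}$. Realize $g_A$ as the sum of independent copies of $g_c$ and $g_{a_\cdot}$, so that $g_A\ge g_c$. By Tonelli's theorem,

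$$
\Lambda:=\sum_{\boldsymbol n\ne\mathbf 0}\lambda(\boldsymbol n)
=\gamma_0\int_0^\infty(v^c-v^A)\frac{d\theta}{\theta}
=\gamma_0\,\mathbb E\int_{g_c}^{g_A}\!\!\int_0^\infty e^{-\theta t}\,d\theta\,dt
=\gamma_0[\phi(A)-\phi(c)]. \tag{9}
$$

### A.3 Marginal distribution

First keep only the atoms with $\theta>\varepsilon$. Let $m=\rho((\varepsilon,\infty))$, and define $\lambda_\varepsilon$ and $\Lambda_\varepsilon$ by restricting the integrals to this range. Then $\lambda_\varepsilon(\mathbf 0)=m-\Lambda_\varepsilon$.

In label order, these atoms give a $\mathrm{Pois}(m)$ number of i.i.d. columns with PMF $\lambda_\varepsilon/m$. Sum over the number $z$ of zero columns and over their positions. The probability that the nonzero columns are $\boldsymbol n_1,\dots,\boldsymbol n_K$, in that order, is

$$
\sum_{z\ge0}\frac{e^{-m}}{(K+z)!}\binom{K+z}{z}(m-\Lambda_\varepsilon)^z\prod_{k=1}^K\lambda_\varepsilon(\boldsymbol n_k)
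=\frac{e^{-\Lambda_\varepsilon}}{K!}\prod_{k=1}^K\lambda_\varepsilon(\boldsymbol n_k).
$$

The expected number of nonzero columns kept is $\Lambda_\varepsilon\le\Lambda<\infty$. By monotone convergence, the full model has finitely many nonzero columns almost surely. Hence the truncated matrix equals $\mathbf N_J$ for all sufficiently small $\varepsilon$. Since $\lambda_\varepsilon\uparrow\lambda$ and $\Lambda_\varepsilon\uparrow\Lambda$,

$$
\Pr\{\mathbf N_J=(\boldsymbol n_1,\dots,\boldsymbol n_K)\}=\frac{e^{-\Lambda}}{K!}\prod_{k=1}^K\lambda(\boldsymbol n_k). \tag{10}
$$

Substituting (8) and (9) proves (2) and (4). The exchangeability assertions follow from the symmetry of these formulas.

### A.4 Column-wise and row-wise constructions

The right side of (10) is $\mathrm{Pois}(K;\Lambda)\prod_k[\lambda(\boldsymbol n_k)/\Lambda]$. So there is a $\mathrm{Pois}(\Lambda)$ number of i.i.d. columns, with PMF

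$$
\frac{\lambda(\boldsymbol n)}{\Lambda}=S_{a_\cdot,c}(n_\cdot)\cdot\frac{n_\cdot!}{[a_\cdot]_{n_\cdot}}\prod_j\frac{[a_j]_{n_j}}{n_j!},
\qquad
S_{a,c}(n):=\frac{[a]_n}{n\,[c+a]_n\,\{\phi(c+a)-\phi(c)\}}.
$$

In the gamma case, $S_{a,c}$ is $\mathrm{Log}(a/(c+a))$ and the other factor is multinomial. In the beta case, they are $\mathrm{Digam}(a,c)$ and Dirichlet-multinomial. This proves the column-wise constructions.

Now add a row with parameter $b$, and mark the quantities for $J+1$ rows with a prime. By (9), $\mu:=\Lambda'-\Lambda=\gamma_0[\phi(A+b)-\phi(A)]$. By (8),

$$
\frac{\lambda'(\boldsymbol n,x)}{\lambda(\boldsymbol n)}
=\frac{(n_\cdot)_x\,[b]_x\,[A]_{n_\cdot}}{x!\,[A+b]_{n_\cdot+x}}\quad(x\ge0),
\qquad
\lambda'(\mathbf 0,x)=\mu\,S_{b,A}(x)\quad(x\ge1). \tag{11}
$$

The first expression is $\mathrm{NB}(x;n_\cdot,b/(A+b))$ in the gamma case and $\mathrm{BNB}(x;b,n_\cdot,A)$ in the beta case.

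Deleting the last row of $\mathbf N_{J+1}$, and then any zero columns, recovers $\mathbf N_J$. The conditional probability in (5) is therefore the ratio of two instances of (10). By (11), this ratio is

$$
\frac{K_J!}{(K_J+K^+)!}\,e^{-\mu}\mu^{K^+}
\prod_{k\text{ old}}\frac{\lambda'(\boldsymbol n_k,x_k)}{\lambda(\boldsymbol n_k)}
\prod_{k\text{ new}}S_{b,A}(x_k),
$$

which is (5). This completes the proof for the NBP and the BNBP.

## Appendix B. Gamma-Negative Binomial Process: Details

Let $q=-\ln(1-p)$. The generating function of $\mathrm{Log}(p)$ is $-\ln(1-pz)/q$. If $l\sim\mathrm{Pois}(q\theta)$ and $n\sim\mathrm{SumLog}(l,p)$, then

$$
e^{q\theta}\,\mathbb Ez^n=\sum_{l\ge0}\frac{(q\theta)^l}{l!}\Big(\frac{-\ln(1-pz)}{q}\Big)^l
=(1-pz)^{-\theta}=\sum_{n\ge0}\frac{(\theta)_n\,p^n}{n!}z^n.
$$

Thus $n\sim\mathrm{NB}(\theta,p)$, as asserted in Section 2.2. Comparing coefficients of $\theta^lz^n$ also gives

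$$
\frac{q^l}{l!}\,\mathrm{SumLog}(n;l,p)=\frac{|s(n,l)|\,p^n}{n!}. \tag{12}
$$

The matrix $\mathbf L_J$ is the gamma case of (7) with $a_j=q_j$, so Appendix A supplies its PMF and both constructions. Since $n=0$ exactly when $l=0$, the matrix $\mathbf N_J$ is obtained from $\mathbf L_J$ by independent SumLog draws, entry by entry. This gives the column-wise construction. Multiplying (10) by the SumLog probabilities and applying (12) gives (3), and hence exchangeability.

Given $\mathbf L_J$, the draws that produce $\mathbf N_J$ are independent of $\mathbf L_{J+1}$ and of the draws in the new row. The joint prediction rule is therefore the rule for $\mathbf L$ times the new row's SumLog probabilities.

It remains to sum out the new latent counts, with $p=p_{J+1}$ and $A=c+q_\cdot$. In a new column, $l\sim\mathrm{Log}(q/(A+q))$, so $n\sim\mathrm{LogLog}(A,p)$ by definition. In an old column, $l\sim\mathrm{NB}(l_{\cdot k},q/(A+q))$. By (6), this is $\mathrm{Pois}(q\theta)$ mixed over a gamma variable $\theta$ with shape $l_{\cdot k}$ and rate $A$. Given $\theta$ we have $n\sim\mathrm{NB}(\theta,p)$, so $n\sim\mathrm{GNB}(l_{\cdot k},A,p)$. This establishes the remaining line of Table 1 and completes the proof. ∎
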